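# A Note on Community Trees under Random Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Chen, Guo and Banerjee bounded the bottleneck distance between the community trees of two networks by the total star number (TSN), and asked what happens when a network is updated at random. We determine how far their bound can be improved when edges are updated independently and each is as likely to appear as to disappear. On $n$ vertices, the bottleneck distance is $O(\sqrt{TSN\cdot\log n})$ with high probability. An example shows that this is sharp, including the logarithm. The trees themselves admit no such improvement. We construct a random network for which the interleaving distance between two samples is always at least $TSN/2$, and is typically $n/\mathrm{polylog}(n)$. As a consequence, every TSN-stable summary of a network by a persistent diagram of polynomial range underestimates some tree distance by a factor $n^{1/2-o(1)}$.

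## 1 Introduction

The clique percolation method (CPM [15]) finds overlapping communities in a network by chaining together $k$-cliques. Chen, Chen, Guo and Banerjee [3] arranged the communities of all orders $k$ into a community tree, and compared two such trees by the bottleneck distance $d_B$ between their persistent diagrams. They proved that $d_B$ is at most the total star number, which counts the vertices needed to cover the removed edges and the added edges. Guo et al. [8] use this bound to decide when the tree of a dynamic network should be recomputed. To our knowledge, no better bound has been published for random updates, whose study is proposed in [3].

In this paper, we find the best possible bound for independent edge updates without drift. Among such updates with $TSN\le s$, where $1\le s\le n/4$, the largest expected bottleneck distance has order
$$\min\{s,\sqrt{s\log n}\}$$
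(Theorems 4 and 5). We then show that this gain comes from passing to the diagram. In the interleaving distance, which compares the trees directly, the linear bound is sharp for $s$ as large as $n/\mathrm{polylog}(n)$ (Theorem 6).

Concentration inequalities are known for numerical statistics of random diagrams [6, 10], and limit theorems for Betti numbers of dynamic Erdős–Rényi graphs are known as well [17]. These do not control the bottleneck distance, which requires every point to be matched. We prove a bounded differences inequality for whole diagrams (Theorem 3), using the solution of Enflo's problem by Ivanisvili, van Handel and Volberg [9]. It is also well known that different trees can share a diagram [4]. Our second example shows that a large gap between the two distances can be the typical outcome of independent noise.

## 2 Background

### 2.1 Community trees and persistent diagrams

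Networks are simple graphs on a common set of $n\ge2$ vertices. For an integer $k\ge 2$, call two $k$-cliques adjacent if they share $k-1$ vertices. A **$k$-community** is a connected component of this relation, and $\mathbb C_k(G)$ is the set of $k$-communities. For $k\le1$ we let $\mathbb C_k(G)$ have a single element. For real $k$ we put $\mathbb C_k=\mathbb C_{\lceil k\rceil}$.

A clique $Q$ with $|Q|\ge k$ determines a community $[Q]_k\in\mathbb C_k(G)$, and
$$|Q|,|Q'|\ge k,\quad |Q\cap Q'|\ge k-1\quad\Longrightarrow\quad [Q]_k=[Q']_k.\tag{1}$$
The sets $\mathbb C_k(G)$, with the ancestor maps $[Q]_k\mapsto[Q]_{k'}$ for $k'\le k$, form the **community tree** $T(G)$. Isolated vertices do not affect it.

Each leaf starts a branch, whose birth time $b$ is the order of the leaf. When branches meet, one with the largest birth time survives, and the others receive the current order as their death time $d$. The last survivor has $d=1$. The **persistent diagram** consists of the points $(d,b)$, with multiplicity, and the diagonal. The persistence of a point is $b-d$.

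The **bottleneck distance** $d_\infty$ between two finite diagrams is the least $t$ for which their points can be matched, to each other or to the diagonal, with no point moving more than $t$ in the $L_\infty$ norm. Applied to the diagrams of two trees, it is written $d_B$.

### 2.2 Star numbers and interleavings

For networks $G$ and $G'$, the numbers $RSN$ and $ASN$ of [3] are the sizes of minimum vertex covers of $E(G)\setminus E(G')$ and $E(G')\setminus E(G)$. Their sum is $TSN$.

A **$t$-interleaving** consists of maps $\alpha:\mathbb C_k(G)\to\mathbb C_{k-t}(G')$ and $\beta:\mathbb C_k(G')\to\mathbb C_{k-t}(G)$ for all real $k$. They must commute with the ancestor maps, and both $\beta\alpha$ and $\alpha\beta$ must send each community to its ancestor $2t$ orders lower. The **interleaving distance** $d_I$ of Morozov, Beketayev and Weber [14] is the infimum of such $t\ge0$. We use the following form of the bound of [3].

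**Lemma 1.** $d_B(T(G),T(G'))\le d_I(T(G),T(G'))\le\max\{RSN,ASN\}$.

**Proof.** The first inequality holds for all finite merge trees [14, Theorem 3]. There the two oldest branches never die and are matched to each other, so giving both the death time $1$ does not change the cost.

For the second, let $S$ and $S'$ be minimum covers of the removed and the added edges, and let $t=\max\{|S|,|S'|\}$. Put $\alpha[Q]_k=[Q\setminus S]_{k-t}$ and $\beta[Q]_k=[Q\setminus S']_{k-t}$. These maps are well defined by (1) and commute with the ancestor maps. Each composite replaces $Q$ by a subclique, so it is an ancestor map. $\Box$

## 3 Stability under random updates

### 3.1 Balanced updates

**Definition 2.** A random pair of networks $(G,G')$ is a **balanced update** if the vectors $(\mathbf 1_{e\in E(G)},\mathbf 1_{e\in E(G')})$ are independent over vertex pairs $e$, and for every $e$,
$$P\big(e\in E(G)\setminus E(G')\big)=P\big(e\in E(G')\setminus E(G)\big).$$

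The probabilities may depend on $e$ arbitrarily. The definition covers two independent samples from any model with independent edges, such as two noisy observations of a fixed network. It also covers two snapshots of a network whose edges follow independent stationary two-state Markov chains.

Without balance, the bound of [3] cannot be improved. Let $G$ be complete, and randomly delete edges from a matching of size at most $n/4$. The only point of the diagram moves from $(1,n)$ to $(1,n-TSN)$, so $d_B=TSN$.

### 3.2 A square-root law

We begin with a statement about arbitrary diagrams. Two points of $\{-1,1\}^s$ are neighbors if they differ in one coordinate.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $h\ge2$, and let $F$ assign to each $x\in\{-1,1\}^s$ a diagram with finitely many off-diagonal points, all in $[0,h]^2$. Suppose that $d_\infty(F(x),F(y))\le1$ for all neighbors $x,y$. Then for uniform $x$ and every $\lambda\ge0$,*
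$$P\Big(d_\infty(F(x),F(-x))>\sqrt s\,\big(C\sqrt{\log h}+2\lambda\big)\Big)\le2e^{-\lambda^2}.$$

Appendix A contains the proof. The number of points does not enter the bound, which matters because a community tree can have exponentially many leaves. Some dependence on $h$ is necessary, since every finite metric space embeds isometrically in the space of diagrams [2].

**Theorem 4.** *For every balanced update and every $\lambda\ge0$, with probability at least $1-2e^{-\lambda^2}$,*
$$d_B(T(G),T(G'))\le\sqrt{TSN}\,\big(C\sqrt{\log n}+2\lambda\big).$$

**Proof.** Condition on the common edges and on the set $\Delta$ of edges that lie in exactly one network. We may assume $\Delta\neq\emptyset$. Fix a minimum vertex cover $v_1,\dots,v_s$ of $\Delta$. Then $s\le TSN$ for every outcome. Split $\Delta$ into sets $\Delta_1,\dots,\Delta_s$ such that all edges of $\Delta_i$ contain $v_i$.

For $e\in\Delta$, let $\xi_e=1$ if $e\in E(G)$ and $\xi_e=-1$ otherwise. By Definition 2, these signs are independent and uniform. We may therefore generate them as $\xi_e=x_i\zeta_e$ for $e\in\Delta_i$, where all $x_i$ and $\zeta_e$ are independent uniform signs.

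Condition also on $\zeta$. Now $G$ is a function $G(x)$ of $x$, and $G'=G(-x)$. Flipping $x_i$ changes only edges at $v_i$, so by Lemma 1 it moves the diagram by at most $1$. Apply Theorem 3 with $h=n$. $\Box$

## 4 Examples

### 4.1 The square-root law is sharp

**Theorem 5.** *Let $n$ be large, $1\le s\le n/4$, and $m=\min\{s,\lfloor\frac17\log_2n\rfloor\}$. There is a random network on $n$ vertices with independent edges such that two independent samples $G,G'$ always have $TSN\le s$, and*
$$P\Big(d_B(T(G),T(G'))\ge\tfrac1{64}\sqrt{sm}\Big)\ge1-e^{-m/128}.$$

Together with Lemma 1 and Theorem 4, this gives the order $\min\{s,\sqrt{s\log n}\}$ stated in the introduction. As in [2], we force the matching by placing the points of the diagram far apart.

**Proof.** Let $q=\lfloor s/m\rfloor\ge s/(2m)$. Take $mq$ disjoint pairs of vertices, grouped into $m$ blocks of $q$ pairs. Vertices in different pairs are adjacent. Each pair is itself an edge with probability $1/2$, independently. Nothing else will be random, so $TSN\le s$.

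Put $N=2^m$ and $L=\lfloor n^{2/3}\rfloor$. List the unions of blocks as $S_1,\dots,S_N$, with $S_N$ the union of all blocks. For each $j$, add a clique $P_j$ on $jL$ new vertices, joined to all vertices of $S_j$ and to nothing else. This uses at most $2s+LN^2\le n$ vertices. The remaining vertices are isolated.

Let $w_j$ be the number of pairs in $S_j$ plus the number of those pairs that are edges. Let $H_j$ be the subgraph induced by $P_j$ and $S_j$. Every clique with at least two vertices lies in some $H_j$. The maximal cliques of $H_j$ all have size $jL+w_j$, and they are connected by exchanges of single vertices. Hence the $k$-cliques of $H_j$ lie in one community.

For $j<N$, a clique of $H_j$ shares at most $w_j$ vertices with a clique of any other $H_i$. Equality holds for suitable maximal cliques of $H_j$ and $H_N$. So $H_j$ forms its own community above order $w_j+1$, and at that order it joins the older branch of $H_N$. The diagram therefore consists of
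$$(w_j+1,\ w_j+jL)\quad(1\le j<N)\qquad\text{and}\qquad(1,\ w_N+NL).$$

The persistences are $L-1,2L-1,\dots,(N-1)L-1$, and one value of at least $NL-1$. A matching of cost below $(L-1)/2$ changes each persistence by less than $L-1$, so it pairs points with the same index. Writing $w'_j$ for the values in $G'$, we obtain
$$d_B(T(G),T(G'))\ge\min\Big\{\tfrac{L-1}2,\ \max_j|w_j-w'_j|\Big\}.$$

Let $Z_i$ be the number of pairs of block $i$ that are edges of $G$, minus the same number for $G'$. Taking the union of the blocks with $Z_i>0$, or of those with $Z_i<0$, gives $\max_j|w_j-w_j'|\ge\frac12\sum_i|Z_i|$.

We have $EZ_i^2=q/2$ and $EZ_i^4\le3q^2/4$. The Paley–Zygmund inequality gives $P(Z_i^2\ge q/8)\ge3/16$. By Hoeffding's inequality, with probability at least $1-e^{-m/128}$ this event occurs for at least $m/8$ blocks. In that case
$$\tfrac12\sum_i|Z_i|\ge\tfrac m{16}\sqrt{q/8}\ge\tfrac1{64}\sqrt{sm}.$$
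For large $n$, the last quantity is smaller than $(L-1)/2$. $\Box$

### 4.2 There is no square-root law for the trees

Write $[s]=\{1,\dots,s\}$.

**Theorem 6.** *There is a constant $C'$ such that for every large $s$ there is a network $G_\emptyset$ on at most $s(\log s)^{C'}$ vertices, with $s$ disjoint non-adjacent pairs $a_ib_i$, that has the following property. For $x\subseteq[s]$, let $G_x$ be obtained by adding the edges $a_ib_i$ with $i\in x$. Then for all $x,y\subseteq[s]$,*
$$d_I(T(G_x),T(G_y))=\max\{|x\setminus y|,|y\setminus x|\}=\max\{RSN,ASN\}.$$

The construction is in Appendix B. In Theorem 5, each branch counts the random edges in one set $S_j$ and is recognized by its length, so there is room for only polynomially many sets. In a tree, a subtree can also be recognized by its number of long branches. This number can take exponentially many values, which lets us track all $2^s$ sets at once.

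For large $n$, take $s=\lfloor n/(\log n)^{C'}\rfloor$ and pad with isolated vertices. If $x$ and $y$ are independent and uniform, then $(G_x,G_y)$ is a balanced update. With probability tending to one,
$$d_I=(\tfrac14+o(1))\,s=\frac{n}{\mathrm{polylog}(n)},\qquad\text{whereas}\qquad d_B=O(\sqrt{n\log n}).$$
Choosing a different filtration or homological degree does not close this gap, as long as the diagram remains stable and has polynomial range.

**Corollary 7.** *Let $n$ be large and $h\ge2$. Let $\Phi$ be any map from $n$-vertex networks to finite diagrams in $[0,h]^2$ such that $d_\infty(\Phi(G),\Phi(G'))\le TSN$ for all $G,G'$. Then some $G,G'$ satisfy*
$$d_I(T(G),T(G'))\ge\tfrac12\big\lfloor n/(\log n)^{C'}\big\rfloor\quad\text{and}\quad d_\infty(\Phi(G),\Phi(G'))\le\sqrt n\,\big(C\sqrt{\log h}+2\big).$$

**Proof.** Take $s$ as above and identify subsets of $[s]$ with sign vectors. Theorem 3, applied to $x\mapsto\Phi(G_x)$ with $\lambda=1$, gives an $x$ for which $G_x$ and $G_{[s]\setminus x}$ satisfy the second inequality. By Theorem 6, their trees are at distance at least $s/2$. $\Box$

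## 5 Discussion and Future Work

Under balanced updates, the bound of [3] improves from $TSN$ to order $\sqrt{TSN\cdot\log n}$, and no further. For the interleaving distance, it improves by at most a factor of two. A steady persistent diagram is thus compatible with a tree that changes almost as much as any tree on $n$ vertices can. Three questions remain open.

- **Examples of linear size.** We do not know whether Theorem 6 holds with $O(s)$ vertices. The polylogarithmic loss comes only from Lemma 9, which we apply to one simple circuit.
- **Networks with small cliques.** The proof of Theorem 4 allows $n$ to be replaced by the clique number of $G\cup G'$, if this is at least $2$. However, $d_B$ never exceeds that clique number, so the theorem is informative only when cliques are large. Sharp rates for sparse networks need a separate analysis.
- **Practical thresholds.** Our constant $C$ is large. A small explicit value would let one test whether an observed change of the diagram exceeds what stationary noise can produce.

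## Appendix A: Proof of Theorem 3

We use three known facts. Throughout, $x$ is uniform on $\{-1,1\}^s$ when it is random, and $x^{(i)}$ is $x$ with coordinate $i$ flipped.

First, if $A\subseteq\{-1,1\}^s$ has probability at least $1/2$, then the Hamming distance to $A$ satisfies
$$P(\mathrm{dist}(x,A)\ge t)\le2e^{-t^2/s}.\tag{2}$$
This follows by applying McDiarmid's inequality [12] to both tails of $\mathrm{dist}(x,A)$.

Second, let $X$ be a Banach space such that $E\|\sum_i\varepsilon_iv_i\|^2\le\tau^2\sum_i\|v_i\|^2$ for all finite families $v_i\in X$ and independent uniform signs $\varepsilon_i$. By [9, Theorem 1.1], every $f:\{-1,1\}^s\to X$ satisfies
$$E\|f(x)-f(-x)\|^2\le\frac{\pi^2\tau^2}{2}\sum_{i=1}^sE\|f(x)-f(x^{(i)})\|^2.\tag{3}$$
It is standard that $\ell_\infty^N$ admits $\tau^2=O(\log(N+1))$. Lifting the vectors $v_i$ shows that the same holds for its quotients.

Third, if one matching in a bipartite graph covers a given set of left vertices and another covers a given set of right vertices, then some matching covers both sets [13].

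**Proof of Theorem 3.** Put $r=\kappa\sqrt{s\log h}$, where $\kappa\ge4$ is an absolute constant chosen below. We will show that
$$P\big(d_\infty(F(x),F(-x))\le18r\big)\ge\tfrac12.\tag{4}$$
The distance in (4) changes by at most $2$ between neighbors, so (2) then gives the theorem with $C=18\kappa$. If $r\ge h$, then (4) is trivial. We assume $r<h$, which implies $s\le h^2$. Note also that $r\ge1$.

**Part I: Typical local counts.** Distances in the plane are $L_\infty$ distances, and $B(a,t)$ is a closed ball. The *depth* of a point is its distance to the diagonal. Let $\mu_x(U)$ be the number of off-diagonal points of $F(x)$ in $U$.

Let $\Lambda=(r\mathbb Z\cap[0,h+r))^2$, so that $|\Lambda|\le4h^2$. Let $\Lambda^\circ$ be the set of points of $\Lambda$ with depth greater than $3r$.

If $\mathrm{dist}(x,z)\le r$, then $F(x)$ and $F(z)$ have a matching of cost at most $r$. For $a\in\Lambda^\circ$, it matches no point of $B(a,2r)$ to the diagonal. Hence
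$$\mu_x(B(a,r))\le\mu_z(B(a,2r))\le\mu_x(B(a,3r)).$$

Let $c_a$ be a median of $\mu_z(B(a,2r))$ for uniform $z$. Call $x$ *good* if
$$\mu_x(B(a,r))\le c_a\le\mu_x(B(a,3r))\qquad\text{for all }a\in\Lambda^\circ.\tag{5}$$
For each $a$, apply (2) to the two sets of $z$ on which $\mu_z(B(a,2r))$ is at most $c_a$ and at least $c_a$. A union bound gives
$$P(x\text{ is not good})\le4|\Lambda|e^{-r^2/s}\le16h^{2-\kappa^2}.\tag{6}$$

**Part II: Passing to a normed space.** For $a\in\Lambda$ and $p\in[0,h]^2$, put
$$\psi_a(p)=\prod_{i=1}^2\max\{0,\,1-|p_i-a_i|/r\}.$$
Then $\psi(p)=(\psi_a(p))_a$ is a probability vector, supported on lattice points at distance less than $r$ from $p$. If $\|p-q\|_\infty\le1$, the total variation distance between $\psi(p)$ and $\psi(q)$ is at most $2/r$, since each coordinate contributes at most $1/r$.

Let $e_a\in\mathbb R^\Lambda$ be the standard basis vector if $a$ has depth greater than $5r$, and let $e_a=0$ otherwise. Summing over off-diagonal points, define
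$$v(x)=\sum_{p\in F(x)}\sum_{a\in\Lambda}\psi_a(p)\,e_a.$$

Let $\mathcal E$ be the set of ordered pairs $(a,b)$ of points of $\Lambda^\circ$ at distance at most $2r$. Each $a$ is the first entry of at most $25$ pairs, so $|\mathcal E|\le100h^2$. Let $X$ be the image of $\ell_\infty^{\mathcal E}$ under the map
$$\theta\longmapsto\sum_{(a,b)\in\mathcal E}\theta_{ab}\,c_a\,(e_a-e_b).$$
We give $X$ the quotient norm: the norm of a vector is the least $\|\theta\|_\infty$ among its preimages. Thus (3) holds in $X$ with $\tau^2=O(\log h)$.

We claim that
$$v(x)-v(y)\in X\quad\text{and}\quad\|v(x)-v(y)\|\le2/r\qquad\text{if $x$ is good and $y$ is a neighbor of $x$.}\tag{7}$$
Take a matching of cost at most $1$ between $F(x)$ and $F(y)$. A point matched to the diagonal has depth at most $1$ and contributes nothing to $v$. For a matched off-diagonal pair $p,q$, we can turn $\psi(p)$ into $\psi(q)$ by moving a total mass of at most $2/r$. Each move goes from some $a\in B(p,r)$ to some $b$ with $\|a-b\|_\infty<2r+1\le 3r$, and hence $\|a-b\|_\infty\le2r$. If $(a,b)\notin\mathcal E$, then $e_a=e_b=0$.

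Summing over matched pairs expresses $v(x)-v(y)$ as a combination of the vectors $e_a-e_b$ with $(a,b)\in\mathcal E$. Each coefficient lies between $0$ and $(2/r)\mu_x(B(a,r))$, which is at most $(2/r)c_a$ by (5). This proves (7).

Since (7) needs a good endpoint, we truncate $v$ before applying (3). For independent uniform $z$ and $x$, each of the $s+1$ points $(x_1,\dots,x_i,z_{i+1},\dots,z_s)$ is uniform. By (6), we can fix $z$ so that the set $A$ of those $x$ for which all these points are good satisfies
$$P(x\notin A)\le16(s+1)h^{2-\kappa^2}\le\frac1{8s^2}.$$
The last step uses $s\le h^2$, $h\ge2$ and $\kappa\ge4$.

Put $f(x)=v(x)-v(z)$ for $x\in A$, and $f(x)=0$ otherwise. By (7), $f$ takes values in $X$ and has norm at most $2s/r$. Its values at two neighbors in $A$ differ by at most $2/r$. Therefore
$$E\|f(x)-f(x^{(i)})\|^2\le\frac4{r^2}+2P(x\notin A)\frac{4s^2}{r^2}\le\frac5{r^2}.$$
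Now (3) gives $E\|f(x)-f(-x)\|^2=O(s\log h/r^2)=O(\kappa^{-2})$.

By Markov's inequality, we can choose $\kappa$ so that $\|f(x)-f(-x)\|>1/1225$ has probability at most $1/4$. The probability that $x$ or $-x$ lies outside $A$ is also at most $1/4$. So with probability at least $1/2$, both $x$ and $y=-x$ are good and
$$\|v(x)-v(y)\|\le\frac1{1225}=\frac1{25\cdot49}.\tag{8}$$

**Part III: Recovering a matching.** Fix such $x$ and $y$. As in minimax grid matching [11], we verify Hall's condition by comparing a discrepancy with the number of points near a boundary.

Let $U$ be a nonempty submultiset of the points of $F(x)$ with depth greater than $18r$. Put $\rho(p)=\mathrm{dist}(p,U)/r$. For $j\in\{6,13\}$, let $\sigma_j$ be the linear functional on $\mathbb R^\Lambda$ that sums the coordinates $a$ with $\rho(a)\le j$. All these $a$ have depth greater than $5r$. Hence for $w\in\{x,y\}$,
$$\mu_w\{\rho\le j-1\}\le\sigma_j(v(w))\le\mu_w\{\rho\le j+1\}.$$

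For $(a,b)\in\mathcal E$, the number $\sigma_j(e_a-e_b)$ is $0$ or $\pm1$, and it vanishes unless $|\rho(a)-j|\le2$. A point of the plane lies in at most $49$ of the balls $B(a,3r)$. So (8) and (5) give, for both $w=x$ and $w=y$,
$$|\sigma_j(v(x)-v(y))|\le\frac1{49}\sum_{a\in\Lambda^\circ:\ |\rho(a)-j|\le2}c_a\le\mu_w\{|\rho-j|\le5\}.$$
Let $m_j$ be the smaller of the two right-hand sides. We have shown that
$$\mu_x\{\rho\le j-1\}\le\mu_y\{\rho\le j+1\}+m_j.\tag{9}$$

If $m_6\le m_{13}$, then (9) with $j=6$ yields
$$|U|\le\mu_y\{\rho\le7\}+m_{13}\le\mu_y\{\rho\le7\}+\mu_y\{8\le\rho\le18\}.$$
If $m_6>m_{13}$, then (9) with $j=13$ yields
$$|U|+m_6\le\mu_x\{\rho=0\}+\mu_x\{1\le\rho\le11\}\le\mu_y\{\rho\le14\}+m_{13}.$$
In both cases $|U|\le\mu_y\{\rho\le18\}$.

By Hall's theorem, the points of $F(x)$ with depth greater than $18r$ can be matched to distinct points of $F(y)$ within distance $18r$. The same holds with $x$ and $y$ exchanged. By the third fact, a single such matching covers the points of depth greater than $18r$ on both sides. Sending the unmatched points to the diagonal proves (4). $\Box$

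## Appendix B: Proof of Theorem 6

We need two known results. The first is the existence of expander codes.

**Lemma 8** ([16]). *There is $\delta\in(0,1)$ such that for every large $s$ there are $s$ homogeneous parity checks on $2s$ bits with the following properties. Each check reads at most $16$ bits, and each bit is read by at most $8$ checks. Every word of Hamming weight $d\le2\delta s$ fails at least $d$ checks.*

Indeed, in a random $(8,16)$-biregular graph, with high probability every set of $d\le2\delta s$ bits has at least $6d$ neighboring checks. At least $4d$ of these read the set exactly once.

The second result is Dinur's short assignment tester, which builds on [1].

**Lemma 9** ([5]). *There are a finite alphabet and a constant $\epsilon>0$ with the following property. For every Boolean circuit of size $M$ there is a list of at most $M\,\mathrm{polylog}(M)$ constraints, each on at most two variables. The variables are the input bits and auxiliary variables over the alphabet. Every accepted input extends to an assignment satisfying all constraints. Every assignment whose input has relative Hamming distance $\eta$ from the accepted inputs fails at least an $\epsilon\eta$ fraction of the constraints.*

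We turn constraints into cliques by the construction of Feige et al. [7]. Codes and assignment testers have been used before to control paths between solutions, in hardness proofs for reconfiguration problems [18].

**Proof of Theorem 6.** The changed edges form a matching, so $RSN=|x\setminus y|$ and $ASN=|y\setminus x|$. Lemma 1 gives the upper bound on $d_I$. It remains to construct networks that satisfy the lower bound.

**Part I: The network.** Put $R=2\delta s/3$. A *codeword* is a word that passes all checks of Lemma 8. Distinct codewords are more than $3R$ apart. The code has dimension at least $s$, so after reordering the bits we may assume that every pattern occurs on the first $s$ bits of some codeword.

Call a pair of codewords $(u,z)$ *valid* if $z\le u$ lexicographically. The valid pairs with a given first word form a *class*. **Distinct classes have distinct sizes.** Validity is decided by a circuit of size $O(s)$ on $4s$ input bits, and we apply Lemma 9 to this circuit.

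We form three layers of tests on words $u,z\in\{0,1\}^{2s}$ and the auxiliary variables. Copies count as different tests, and $K_i$ denotes the number of tests in layer $i$.

- Layer 3 is the list from Lemma 9, repeated the least number of times that makes $K_3\ge18s/(\epsilon\delta)$.
- Layer 2 has $W_2=\lceil(K_3+60s)/R\rceil$ copies of each parity check on $z$. For each bit of $z$, it also has $W_2$ copies of a test that reads this bit and always passes. Thus $K_2=3sW_2$.
- Layer 1 is defined in the same way for $u$, with $W_1=\lceil(K_2+K_3+60s)/R\rceil$. Thus $K_1=3sW_1$, and $W_1\ge90$.

The total number of tests is $K=K_1+K_2+K_3=O(K_3)\le s\,\mathrm{polylog}(s)$.

For each test, and each assignment to its variables that passes it, $G_x$ has a vertex that *asserts* this assignment. For each $i\in[s]$ it has two further vertices $a_i,b_i$, both asserting $u_i=1$. Two vertices are adjacent when their assertions are consistent, except that $a_ib_i$ is omitted for $i\notin x$. There are $O(K)$ vertices.

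Let $Q$ be a maximal clique. Its assertions extend to an assignment of all variables. By maximality, $Q$ has exactly one vertex for each test passed by this assignment, and it has none for a failed test. The one-bit tests ensure that $Q$ determines two words $u(Q)$ and $z(Q)$. If $\mathrm{fail}(Q)$ is the number of failed tests, then
$$|Q|=K-\mathrm{fail}(Q)+p_x(u(Q)),\qquad p_x(u)=\sum_{i=1}^su_i(1+\mathbf 1_{i\in x})\in[0,2s].$$
Lemma 8 and linearity give the following property.

> $(*)$ If $u(Q)$ is at distance $d\le3R$ from a codeword, then $Q$ fails at least $W_1d$ tests of layer 1. The same holds for $z(Q)$, $W_2$ and layer 2.

Call a maximal clique $Q$ *high* if $|Q|\ge K-s$. A high clique fails at most $3s$ tests. By Lemma 9, the pair $(u(Q),z(Q))$ is then within Hamming distance $4s\cdot3s/(\epsilon K_3)\le R$ of a valid pair. This valid pair is unique, and we call it the *label* of $Q$.

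If $Q$ has label $(u,z)$, then
$$|Q|\le K+p_x(u).\tag{10}$$
Indeed, if $u(Q)$ differs from $u$ in $d$ bits, then $p_x$ gains at most $2d$, while $(*)$ costs at least $W_1d$. By Lemma 9, every valid pair is the label of a clique that attains equality in (10).

**Part II: The communities.** Put $k_1=K_1-54s$ and $k_2=K_1+K_2-54s$. We claim the following for all high cliques $Q,Q'$ of any $G_x$.

- (a) For $k\in[k_1-2s,k_1]$, we have $[Q]_k=[Q']_k$ if and only if their labels lie in the same class.
- (b) For $k\in[k_2-2s,k_2]$, we have $[Q]_k=[Q']_k$ if and only if their labels are equal.

Suppose $u(Q)$ and $z(Q)$ differ from the label of $Q$ in $d_1$ and $d_2$ bits. By $(*)$, $W_1d_1+W_2d_2\le3s$. So at most $9(W_1d_1+W_2d_2)\le27s$ tests of layers 1 and 2 read one of these bits. For every other test of these layers, $Q$ contains the vertex prescribed by its label. The same holds for $Q'$.

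It follows that $|Q\cap Q'|\ge k_1$ if the labels have the same first word, and $|Q\cap Q'|\ge k_2$ if the labels are equal. With (1), this proves both "if" statements.

Conversely, let $[Q]_k=[Q']_k$ with $k\ge k_1-2s$. Note that $k\ge2$, since $K_1\ge270s$. Extending the members of a chain of adjacent $k$-cliques gives maximal cliques $Q=Q_0,\dots,Q_l=Q'$ with $|Q_i\cap Q_{i+1}|\ge k-1$. The number of tests with no vertex in $Q_i\cap Q_{i+1}$ is at most
$$K-(k-1-2s)\le K_2+K_3+58s+1\le RW_1.\tag{11}$$

Each bit on which $u(Q_i)$ and $u(Q_{i+1})$ differ accounts for $W_1$ such one-bit tests. So these words differ in at most $R$ bits. Also, $Q_{i+1}$ fails at most $RW_1$ tests.

If $u(Q_i)$ is within $R$ of a codeword, then $u(Q_{i+1})$ is within $2R$ of it, and hence within $R$ by $(*)$. By induction, the labels of $Q$ and $Q'$ have the same first word.

If $k\ge k_2-2s$, the left side of (11) is at most $K_3+58s+1\le RW_2$. The same argument then applies to the second word as well. This proves (a) and (b).

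**Part III: Interleavings preserve classes.** Let $(\alpha,\beta)$ be a $t$-interleaving of $T(G_x)$ and $T(G_y)$. We show that $t\ge|x\setminus y|$, and we may assume $t\le s$.

For each valid pair $\ell=(u,z)$, choose a high clique $Q_\ell$ of $G_x$ with label $\ell$ and size $h_\ell=K+p_x(u)$. Choose a maximal clique $Q'_\ell$ of $G_y$ such that
$$\alpha[Q_\ell]_{h_\ell}=[Q'_\ell]_{h_\ell-t}.$$
Since $|Q'_\ell|\ge h_\ell-t\ge K-s$, this clique is high. Let $\varphi(\ell)$ be its label.

For $k\le K$, the interleaving identities give $\alpha[Q_\ell]_k=[Q'_\ell]_{k-t}$ and $\beta[Q'_\ell]_{k-t}=[Q_\ell]_{k-2t}$. Hence
$$[Q_\ell]_k=[Q_{\ell'}]_k\ \Longrightarrow\ [Q'_\ell]_{k-t}=[Q'_{\ell'}]_{k-t}\ \Longrightarrow\ [Q_\ell]_{k-2t}=[Q_{\ell'}]_{k-2t}.$$

Take $k=k_2$. By (b), $\varphi$ is injective, so it permutes the valid pairs. Now take $k=k_1$. By (a), two pairs lie in the same class if and only if their images do. Thus $\varphi$ maps each class onto a class of the same size, which must be the class itself.

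So the label of $Q'_\ell$ has first word $u$, and (10) gives
$$K+p_x(u)-t\le|Q'_\ell|\le K+p_y(u).$$
Finally, take $\ell=(u,u)$, where $u$ is a codeword whose first $s$ bits form the indicator of $x\setminus y$. Then $t\ge p_x(u)-p_y(u)=|x\setminus y|$. Exchanging $x$ and $y$ gives $t\ge|y\setminus x|$. $\Box$

## References

[1] E. Ben-Sasson and M. Sudan. Short PCPs with polylog query complexity. *SIAM Journal on Computing*, 38(2):551–607, 2008.

[2] P. Bubenik and A. Wagner. Embeddings of persistence diagrams into Hilbert spaces. arXiv:1905.05604, 2019.

[3] R. Chen, Y.-C. Chen, W. Guo, and A. G. Banerjee. A note on community trees in networks. arXiv:1710.03924, 2017.

[4] J. Curry, J. DeSha, A. Garin, K. Hess, L. Kanari, and B. Mallery. From trees to barcodes and back again II. arXiv:2107.11212, 2021.

[5] I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 54(3), Article 12, 2007.

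[6] V. Divol and W. Polonik. On the choice of weight functions for linear representations of persistence diagrams. arXiv:1807.03678, 2018.

[7] U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy. Interactive proofs and the hardness of approximating cliques. *Journal of the ACM*, 43(2):268–292, 1996.

[8] W. Guo, R. Chen, Y.-C. Chen, and A. G. Banerjee. Efficient community detection in large-scale dynamic networks using topological data analysis. arXiv:2204.03191, 2022.

[9] P. Ivanisvili, R. van Handel, and A. Volberg. Rademacher type and Enflo type coincide. *Annals of Mathematics*, 192(2):665–678, 2020.

[10] J. Krebs. On limit theorems for persistent Betti numbers from dependent data. arXiv:1905.04045, 2019.

[11] T. Leighton and P. Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica*, 9(2):161–187, 1989.

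[12] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188, 1989.

[13] N. S. Mendelsohn and A. L. Dulmage. Some generalizations of the problem of distinct representatives. *Canadian Journal of Mathematics*, 10:230–241, 1958.

[14] D. Morozov, K. Beketayev, and G. Weber. Interleaving distance between merge trees. In *TopoInVis*, 2013.

[15] G. Palla, I. Derényi, I. Farkas, and T. Vicsek. Uncovering the overlapping community structure of complex networks in nature and society. *Nature*, 435:814–818, 2005.

[16] M. Sipser and D. A. Spielman. Expander codes. *IEEE Transactions on Information Theory*, 42(6):1710–1722, 1996.

[17] G. Thoppe, D. Yogeshwaran, and R. Adler. On the evolution of topology in dynamic clique complexes. arXiv:1503.01983, 2015.

[18] S. Hirahara and N. Ohsaka. Probabilistically checkable reconfiguration proofs and inapproximability of reconfiguration problems. arXiv:2401.00474, 2024.
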